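# Generic Local Computation with Uncovered Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation obtains marginals of a factorized valuation by passing messages on a join tree. The classical architectures are known to work without neutral elements, provided that the tree covers every query as well as every factor. Even when the factors form a chain, queries on two variables can then force arbitrarily large labels. We remove the condition on the queries and determine the cost of doing so.

Fix $k\ge1$, $q\ge2$ and $K$. Consider $n$ factors on a join tree with at most $n$ nodes and labels of at most $k+1$ variables, together with $s\le n$ arbitrary queries of at most $q$ variables. Allow only valuations on at most $K$ variables. If $K<k+q$, some such problems cannot be solved. Otherwise the optimal worst-case number of operations is $\Theta(ns)$ for $K<2k+\lfloor q/2\rfloor$, it is $\Theta(n+s\,\alpha(n))$ for $K\ge3k$, and it is $\Theta\big(n\log n/\log(\frac ns\log n)\big)$ in between. Here $\alpha$ is the inverse Ackermann function. The upper bounds hold in every valuation algebra. The impossibility result and the lower bounds concern straight-line programs in the operations of the algebra, and remain valid if division and neutral elements are allowed.

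## 1 Introduction

Valuation algebras (Shenoy & Shafer, 1990; Kohlas, 2003) allow a single inference algorithm to serve for probability potentials, relations, belief functions and many other formalisms. Schneuwly et al. (2004) proved that the collect algorithm and the Shenoy-Shafer, Lauritzen-Spiegelhalter and HUGIN architectures run on covering join trees without neutral elements; see also (Pouly et al., 2011). Their theorems assume that each query lies inside a label. The size of the domains is therefore governed by the factors and all queries together.

In this paper the tree has to cover only the factors. For fixed width and query size, and at most linearly many queries, we find the optimal worst-case number of operations, up to a constant factor, under every fixed bound on the domains.

Uncovered queries have been studied before. Xu (1995) answers them by modifying a Markov tree. For probability distributions, Kanagal & Deshpande (2009) store *shortcut potentials* that let messages skip parts of the tree, and Ciaperoni et al. (2021) select such potentials for a given workload. Products along tree paths can be evaluated in $O(\alpha(n))$ steps after linear preprocessing (Chazelle, 1987; Alon & Schieber, 1987), and this has been applied to queries on graphs of bounded treewidth (Chaudhuri & Zaroliagis, 2000; Hagerup, 2000). Our fastest algorithm combines these ideas, and we claim no novelty for the appearance of $\alpha$.

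What we add is the dependence on the permitted domain size: the three exact thresholds, the two slower regimes, and matching lower bounds that survive division. The closest result of this kind is due to Bodlaender & Hagerup (1998). They show that the smallest diameter of a tree decomposition of a graph of treewidth $k$ changes, in the worst case, from $n$ to $\sqrt n$ to $\log n$ when bags of $2k+1$ and of $3k$ vertices become available. For queries on two variables we meet the same two thresholds. The rates are different, and our programs need not follow any one tree decomposition.

Section 2 recalls valuation algebras and defines generic programs. Section 3 attaches valuations to regions of a join tree and constructs systems of shortcuts. Section 4 states the main theorem and gives the architecture behind its upper bounds. It also treats separative algebras whose factors have only partial marginals, under the assumption of Schneuwly et al. (2004) that the collect algorithm can be executed.

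Section 5 proves the lower bounds. It uses the high-temperature expansion of the Ising model and handles division by power series, in the spirit of (Strassen, 1973). The bound involving $\alpha$ is obtained by a reduction to a theorem of Chazelle & Rosenberg (1991).

## 2 Valuation Algebras

### 2.1 The Axioms

A valuation algebra is a set $\Phi$ whose elements $\phi$ carry a finite set of variables $d(\phi)$. It has a combination $\phi\otimes\psi$ and marginals $\phi^{\downarrow x}$ for $x\subseteq d(\phi)$. We use the axioms of (Schneuwly et al., 2004).

- **(A1)** Combination is associative and commutative.
- **(A2)** $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.
- **(A3)** $d(\phi^{\downarrow x})=x$.
- **(A4)** $(\phi^{\downarrow y})^{\downarrow x}=\phi^{\downarrow x}$ for $x\subseteq y\subseteq d(\phi)$.
- **(A5)** $(\phi\otimes\psi)^{\downarrow z}=\phi\otimes\psi^{\downarrow z\cap d(\psi)}$ for $d(\phi)\subseteq z\subseteq d(\phi)\cup d(\psi)$.
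- **(A6)** $\phi^{\downarrow d(\phi)}=\phi$.

By their lemma 2, an identity element $e$ with empty domain can be adjoined. We assume that it is present and require no other neutral element. For any set $z$ we abbreviate
$$\phi^{\Downarrow z}=\phi^{\downarrow z\cap d(\phi)}.$$

**Lemma 1** *If $z_i\supseteq d(\phi_i)\cap\big(z\cup\bigcup_{j\ne i}d(\phi_j)\big)$ for $i=1,\dots,r$, then*
$$(\phi_1\otimes\dots\otimes\phi_r)^{\Downarrow z}=(\phi_1^{\Downarrow z_1}\otimes\dots\otimes\phi_r^{\Downarrow z_r})^{\Downarrow z}.$$

*Proof.* Let $\rho$ be the combination of all factors except $\phi_1$, and put $y=d(\rho)\cup(z_1\cap d(\phi_1))$. By assumption $y\cap d(\phi_1)=z_1\cap d(\phi_1)$, so (A5) gives $(\rho\otimes\phi_1)^{\downarrow y}=\rho\otimes\phi_1^{\Downarrow z_1}$. Also $z\cap d(\rho\otimes\phi_1)\subseteq y$. By (A4) we may therefore replace $\phi_1$ by $\phi_1^{\Downarrow z_1}$. This only shrinks a domain, so the assumption persists and the other factors can be replaced in turn. □

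### 2.2 Division

A separative valuation algebra $\Phi$ embeds into a commutative semigroup $\Phi^*$ that is a union of groups. Labeling extends to $\Phi^*$ and satisfies (A2), and $d(\eta^{-1})=d(\eta)$. Marginalization extends to a partial operation satisfying (A3). We need two further facts (Schneuwly et al., 2004, theorem 1 and lemma 6).

- **(D1)** In $\Phi^*$, whenever the right side of (A5) exists, so does the left side, and they are equal.
- **(D2)** $\phi\otimes\phi^{\downarrow x}\otimes(\phi^{\downarrow x})^{-1}=\phi$ for $\phi\in\Phi$ and $x\subseteq d(\phi)$.

The simplest example consists of the strictly positive probability potentials on finite frames. Combination is multiplication, marginalization is summation, and inverses are taken pointwise. The constant functions $1$ are neutral elements.

### 2.3 Generic Programs

Local computation architectures access valuations only through the operations of the algebra. The next definition admits every fixed sequence of such operations, whether or not it is organized on a tree.

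**Definition 1** *Let the domains of factors $\phi_1,\dots,\phi_n$ be given.*

- *A* program *is a finite sequence of operations. Each one loads a factor or $e$, combines two earlier results, or marginalizes an earlier result.*
- *A* program with division *may also invert an earlier result and load a neutral element of any domain, where these exist.*
- *A program is* $K$-local *if every result has at most $K$ variables in its domain.*
- *A program* answers *the query $x\subseteq d(\phi)$, where $\phi=\phi_1\otimes\dots\otimes\phi_n$, if a designated result equals $\phi^{\downarrow x}$ for all values of the factors.*

Results may be reused any number of times.

## 3 Join Trees & Shortcuts

A *join tree* is a tree with node set $V$ and labels $\lambda(i)$ such that the nodes whose labels contain any given variable are connected. It *covers* the factorization $\phi=\phi_1\otimes\dots\otimes\phi_n$ if each $d(\phi_j)$ lies in a label and the union of the labels is $d(\phi)$. Its *width* is the largest size of a label minus one. We assign each factor to a node covering it. Let $\psi_i$ be the combination of the factors assigned to $i$, or $e$ if there are none.

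The tree is directed towards a root. As in (Schneuwly et al., 2004), $ch(i)$ is the neighbor of $i$ towards the root, $pa(i)$ is the set of its other neighbors, and $T_i$ is the set of nodes whose path to the root contains $i$. The *separator* of the edge $(i,ch(i))$ is $\sigma(i)=\lambda(i)\cap\lambda(ch(i))$.

An edge with one label contained in the other can be contracted. In a tree of width at most $k$ we may therefore assume
$$|\sigma(i)|\le k. \tag{3.1}$$

The *meeting node* of two nodes is the first common node of their paths to the root. Closing a set of nodes under meeting nodes at most doubles its size.

### 3.1 Regions

For a query $x$, choose for each variable of $x$ a node whose label contains it, and call this node its *home*.

**Definition 2** *A* region *is a non-empty connected set $U\subseteq V$. Its* boundary *$\partial U$ is the union of the separators of the edges leaving $U$. Let $x_U$ be the set of variables of $x$ with home in $U$. We put*
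$$\psi_U=\bigotimes_{i\in U}\psi_i,\qquad \langle U\rangle_x=\psi_U^{\Downarrow\partial U\cup x_U}.$$

If $U$ contains no home, this valuation does not depend on the query and is written $\langle U\rangle$. Note that $\langle V\rangle_x=\phi^{\downarrow x}$.

**Lemma 2** *If a region $U$ is the disjoint union of regions $U_1,\dots,U_r$, then*
$$\langle U\rangle_x=\big(\langle U_1\rangle_x\otimes\dots\otimes\langle U_r\rangle_x\big)^{\Downarrow\partial U\cup x_U}. \tag{3.2}$$

*Proof.* Let $X\in d(\psi_{U_i})$, so that $X$ occurs in a label inside $U_i$. Suppose that $X$ belongs to $\partial U$, or to $d(\psi_{U_j})$ or $x_{U_j}$ for some $j\ne i$. Then $X$ also occurs in a label outside $U_i$, and the join tree property gives $X\in\partial U_i$. Hence lemma 1 applies with $z=\partial U\cup x_U$ and $z_i=\partial U_i\cup x_{U_i}$. □

An application of (3.2) is called *merging*. The collect algorithm, for instance, obtains its message $\mu_i=\langle T_i\rangle$ by merging $\{i\}$ with the regions $T_j$, $j\in pa(i)$.

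### 3.2 Shortcut Systems

Let $i\ne j$ be nodes other than the root, with $i\in T_j$. The region $[i,j]=T_j\setminus T_i$ is called a *segment*. Its boundary is $\sigma(i)\cup\sigma(j)$. It is a *step* if $j=ch(i)$, and then its boundary lies in $\lambda(j)$.

Segments correspond to directed paths that avoid the root. If $j$ lies strictly between $i$ and $l$, then $[i,l]$ is the disjoint union of $[i,j]$ and $[j,l]$, which we call their *concatenation*.

**Definition 3** *A* shortcut system of span $t$ *is a family of segments, containing all steps, such that*

- *each member that is not a step is the concatenation of two members;*
- *each segment is the concatenation of at most $t$ members.*

*It is* incremental *if, in the first condition, one of the two members can always be taken to be a step.*

We use the following result of Alon & Schieber (1987); see also (Chazelle, 1987).

- **(AS)** Let the $m$ nodes of a tree carry elements of an arbitrary semigroup. There is a sequence of $O(m)$ multiplications, depending only on the tree, after which the product along any path is a product of $O(\alpha(m))$ available elements.

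**Lemma 3** *A directed tree with $m$ nodes has*

1. *a shortcut system with $O(m)$ members and span $O(\alpha(m))$;*
2. *for each integer $b\ge2$, an incremental shortcut system with $O(m+m\log_bm)$ members and span $2b$.*

*Proof.* 1. Apply (AS) in the free semigroup, with a different letter at each node. The letter at $i$ stands for the edge $(i,ch(i))$, so every segment spells a word. Any product used, directly or indirectly, to obtain such a word is a contiguous subword of it, and so is the word of a segment. These segments and the steps form the system.

2. Go through the nodes from the leaves to the root. Mark $i$ if the component of $i$ among the unmarked nodes of $T_i$ has more than $m/b$ nodes. The components that cause a mark are disjoint, so fewer than $b$ nodes are marked. Mark their meeting nodes too. There are now fewer than $2b$ marked nodes, and every component of unmarked nodes has at most $m/b$ nodes.

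Store every directed path that has a marked endpoint and no marked interior node. A stored path that ends in a marked node is determined by its first node. A stored path that ends in an unmarked node is determined by its last node. Indeed, two such paths with different first nodes would both contain the meeting node of these marked nodes, which is marked as well. So at most $2m$ paths are stored. From a stored path with at least two edges, we obtain another stored path by deleting the edge farthest from a marked endpoint.

Repeat the construction inside each component of unmarked nodes, with its own size in place of $m$. There are at most $1+\log_bm$ levels, each contributing at most $2m$ paths. Given a directed path, take the first level at which one of its nodes is marked. Cutting it at the nodes marked at this level yields at most $2b$ stored paths. Finally, add all steps and discard the paths ending in the root. □

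## 4 Local Computation

The following example shows why one may not want the tree to cover the queries.

**Example 1:** Let $d(\phi_i)=\{X_i,X_{i+1}\}$ for $i=1,\dots,n$. The factorization has a covering join tree of width $1$. Take as queries all pairs among $r$ of the variables. Pairwise intersecting subtrees of a tree have a common node, so any join tree covering the queries has a label containing all $r$ variables. The architecture below never uses more than three variables at a time.

**Definition 4** *Fix $k$, $q$ and $K$. An* $(n,s)$-instance *consists of the domains of at most $n$ factors, a covering join tree for them with at most $n$ nodes and width at most $k$, and at most $s$ queries of at most $q$ variables each. The tree need not cover the queries.*

- *$C(n,s)$ is the least number such that, for every $(n,s)$-instance, some $K$-local program with at most that many operations answers all queries in every valuation algebra.*
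- *$C^*(n,s)$ is defined in the same way for programs with division that need to be correct only for strictly positive probability potentials.*

*The value is $\infty$ if some instance has no such program.*

Clearly $C^*\le C$. Our main theorem determines both quantities. Logarithms are to base $2$.

**Theorem 1** *Fix integers $k\ge1$, $q\ge2$ and $K$. For all sufficiently large $n$ and all $1\le s\le n$, both $C(n,s)$ and $C^*(n,s)$ are given by the following table. The implied constants depend only on $k$, $q$ and $K$.*

| | Bound on the domains | Number of operations |
|---|---|---|
| 1. | $K<k+q$ | $\infty$ |
| 2. | $k+q\le K<2k+\lfloor q/2\rfloor$ | $\Theta(ns)$ |
| 3. | $\max(k+q,\,2k+\lfloor q/2\rfloor)\le K<3k$ | $\Theta\Big(\dfrac{n\log n}{\log((n/s)\log n)}\Big)$ |
| 4. | $K\ge\max(k+q,\,3k)$ | $\Theta(n+s\,\alpha(n))$ |

Since $2k+q/2$ is the mean of $k+q$ and $3k$, we have
$$2k+\lfloor q/2\rfloor\le\max(k+q,3k). \tag{4.1}$$
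So exactly one line applies to each $K$.

**Example 2:** Let $k=q=2$ and $s=n$. Domains of three variables do not always suffice. With four variables the cost is $\Theta(n^2)$, with five it is $\Theta(n\log n/\log\log n)$, and with any fixed number from six on it is $\Theta(n\,\alpha(n))$.

The upper bounds are proved in subsection 4.1 and the lower bounds in section 5.

### 4.1 Shortcut Architecture

Take a covering join tree with $m$ nodes satisfying (3.1), and a shortcut system $\mathcal S$ of span $t$. The *preparation phase* does not depend on the queries.

- **P1:** Compute the $\psi_i$ and the collect messages $\mu_i$.
- **P2:** At each node $v$, list the messages $\mu_j$, $j\in pa(v)$. Compute the combinations of all prefixes and suffixes of the list. Also apply (AS) to the list, so that any run of consecutive messages can be combined with $O(\alpha(m))$ operations.
- **P3:** Compute $\langle U\rangle$ for all $U\in\mathcal S$ by merging, shorter segments first. A step $[i,v]$ consists of $v$ and the $T_j$ with $j\in pa(v)\setminus\{i\}$, so it needs one prefix and one suffix from P2. Any other member is the concatenation of two members.

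Now let $x$ be a query with at most $q$ variables. Choose homes, and choose a node $c$ such that each component of $V\setminus\{c\}$ contains the homes of at most $\lfloor q/2\rfloor$ variables. Such a node is found by moving, as long as possible, into a component that contains the homes of more than half of the variables of $x$. This walk never turns back.

Let $H$ be the closure of the homes, $c$ and the root under meeting nodes. Then $|H|\le2q+4$. For $v\in H$ put
$$B_v=\{v\}\cup\bigcup\{T_j: j\in pa(v),\ T_j\cap H=\emptyset\}.$$
Suppose that $v\in H$, $j\in pa(v)$ and $T_j$ meets $H$. By closure there is a node $u\in H\cap T_j$ with $H\cap T_j\subseteq T_u$. Either $u=j$, or $T_j\setminus T_u$ is a segment containing no node of $H$. Thus $V$ is partitioned into the regions $B_v$ and fewer than $|H|$ segments without homes.

Divide each of these segments into at most $t$ members of $\mathcal S$. These members and the $B_v$ are called *blocks*. Contracting each block gives a tree, which we direct towards $B_c$. The *query phase* follows three rules.

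- **R1:** Each block $B$ starts with $\langle B\rangle_x$. For a member of $\mathcal S$ this valuation is already stored. For $B_v$ it is obtained by merging, using P2.
- **R2:** A block other than $B_c$ merges its incoming messages into its content, one at a time, and sends the result towards $B_c$.
- **R3:** The block $B_c$ merges its incoming messages one at a time. If any of them comes from a region containing a home, one such message is merged last.

**Theorem 2** *In any valuation algebra, let $n$ factors have a covering join tree with $m$ nodes and width at most $k$, where $k\ge1$. Let $q\ge2$ and $b\ge2$ be integers. After the preparation phase, the query phase computes $\phi^{\downarrow x}$ for any $x\subseteq d(\phi)$ with $|x|\le q$. Each line of the following table can be achieved, with absolute constants.*

| | Preparation: operations | Preparation: domain size | Query: operations | Query: domain size |
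|---|---|---|---|---|
| (a) | $O(n+m)$ | $k+1$ | $O(m)$ | $k+q$ |
| (b) | $O(n+m+m\log_bm)$ | $2k+1$ | $O(q(b+\alpha(m)))$ | $\max(k+q,\,2k+\lfloor q/2\rfloor)$ |
| (c) | $O(n+m)$ | $3k$ | $O(q\,\alpha(m))$ | $\max(k+q,\,2k+\lfloor q/2\rfloor)$ |

*Proof.* For a block $B$, let $U_B$ be the union of the blocks whose path to $B_c$ contains $B$. By lemma 2 and induction, the final content of $B$ is $\langle U_B\rangle_x$. For $B_c$ this is $\phi^{\downarrow x}$.

For (a), let $\mathcal S$ consist of the steps. For (b) and (c), use parts 2 and 1 of lemma 3 respectively.

The preparation takes $O(n+m+|\mathcal S|)$ operations. P1, P2 and the steps in P3 stay within single labels. Merging $[i,j]$ and $[j,l]$ takes place within $\sigma(i)\cup\sigma(j)\cup\sigma(l)$, which has at most $3k$ elements. If one of the two segments is a step, two of these separators lie in one label, and the bound improves to $2k+1$.

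Consider the number of operations for a query. Over all $v\in H$, exactly $|H|-1$ of the subtrees $T_j$, $j\in pa(v)$, meet $H$. The messages needed in R1 therefore form $O(q)$ runs, and R1 takes $O(q\,\alpha(m))$ operations. In case (a) we combine these messages directly, with $O(m)$ operations. Rules R2 and R3 take $O(1)$ operations per block. The number of blocks is $O(qt)$ and is also at most $m$.

It remains to bound the domains of the query phase. R1 stays within labels. Let $B\ne B_c$. Every incoming region has a single leaving edge, which joins it to $B$. So all mergings at $B$ take place within $\partial B\cup x_{U_B}$. The region $U_B$ avoids $c$, whence $|x_{U_B}|\le\lfloor q/2\rfloor$.

- If $B$ is a step or some $B_v$, its boundary lies in a label. The domain then has at most $k+1+\lfloor q/2\rfloor\le k+q$ variables.
- If $B$ is any other segment, the domain has at most $2k+\lfloor q/2\rfloor$ variables. This does not occur in case (a).

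Finally consider $B_c$. If no incoming region contains a home, everything takes place within $\lambda(c)$. Otherwise let $U$ be the region merged last. The earlier mergings take place within $\lambda(c)\cup(x\setminus x_U)$, which has at most $(k+1)+(q-1)$ elements. The last one joins $U$ and $V\setminus U$. Both have the same single separator as their boundary, so at most $k+q$ variables are involved. □

*Proof of the upper bounds in theorem 1.* Line 2 follows from (a), and line 4 from (c) and (4.1). For line 3 put $R=(n/s)\log n$ and use (b) with $b=\lceil\sqrt R\rceil$. Since $\log n\le R\le n^2$, the preparation costs $O(n\log n/\log R)$, and $\alpha(m)=O(b)$. All queries together cost $O(s\sqrt R)=O(n\log n/\sqrt R)$, which is within the same bound. □

### 4.2 The Separative Case

The Lauritzen-Spiegelhalter and HUGIN architectures (Lauritzen & Spiegelhalter, 1988; Jensen et al., 1990) also accept factors from $\Phi^*$, such as conditional densities. Suppose that $\phi\in\Phi$ and that all messages of the collect algorithm exist. Then the HUGIN architecture computes every $\phi^{\downarrow\lambda(i)}$ (Schneuwly et al., 2004, theorem 8), using $O(n+m)$ operations within labels. No further assumption is needed for uncovered queries.

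**Theorem 3** *Let $\Phi$ be separative, let $\phi_1,\dots,\phi_n\in\Phi^*$, and let their combination $\phi$ belong to $\Phi$. Suppose that the collect algorithm can be executed on a join tree with $m$ nodes and width at most $k$ that covers the factorization. Then all bounds of theorem 2 are achieved by programs that also use inverses, and every marginal they require exists.*

We first show that $\phi$ decomposes along every edge.

**Lemma 4** *Under these assumptions, let $i$ be a node other than the root. Let $y$ and $y'$ be the unions of the labels inside and outside $T_i$, so that $y\cap y'=\sigma(i)$. If $\sigma(i)\subseteq z\subseteq y$ and $\sigma(i)\subseteq z'\subseteq y'$, then*
$$\phi^{\downarrow z\cup z'}=\phi^{\downarrow z}\otimes\phi^{\downarrow z'}\otimes(\phi^{\downarrow\sigma(i)})^{-1}. \tag{4.2}$$

*Proof.* Put $\eta=\psi_{T_i}$ and $\eta'=\psi_{V\setminus T_i}$. Let the nodes of $T_i$ send their collect messages. We claim that the combined content of the nodes that have not yet sent is always a marginal of $\phi$.

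This is true initially. When $v$ sends, its content shares only variables of $\sigma(v)$ with the other remaining contents. By (D1), replacing it by the message $\mu_v$ marginalizes the combination. By (A4) in $\Phi$, the result is again a marginal of $\phi$.

By the join tree property, no variable of $y'$ is eliminated in this process. At its end we thus have $\mu_i\otimes\eta'=\phi^{\downarrow y'}$, and hence $\mu_i\otimes\phi=\eta\otimes\phi^{\downarrow y'}$. Marginalizing both sides to $y$ by (D1) gives
$$\mu_i\otimes\phi^{\downarrow y}=\eta\otimes\phi^{\downarrow\sigma(i)}.$$
Combining with $\eta'$, we obtain
$$\phi^{\downarrow y'}\otimes\phi^{\downarrow y}=\phi\otimes\phi^{\downarrow\sigma(i)}.$$
This is an equation in $\Phi$. Marginalize it to $z\cup z'$, using lemma 1 on the left and (A5) on the right:
$$\phi^{\downarrow z'}\otimes\phi^{\downarrow z}=\phi^{\downarrow z\cup z'}\otimes\phi^{\downarrow\sigma(i)}.$$
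Now (D2), applied to $\phi^{\downarrow z\cup z'}$, gives (4.2). □

*Proof of theorem 3.* Run the HUGIN architecture, and only then contract edges to obtain (3.1). The sets $y$ and $y'$ of the remaining edges do not change. In the shortcut architecture, replace $\langle U\rangle_x$ throughout by $\phi^{\downarrow\partial U\cup x_U}$.

For a step or a block $B_v$, this is a marginal of some $\phi^{\downarrow\lambda(v)}$, so P1 and P2 are not needed. Every other merging joins two adjacent regions. It is carried out by (4.2) for the edge between them, followed by one marginalization. This takes a constant number of operations, within the same sets of variables as before. The valuation being marginalized belongs to $\Phi$ by (4.2), so its marginal exists. □

## 5 Lower Bounds

A program with division may insert a factor several times, remove it later, and share results among queries in ways unrelated to any join tree. We show that on suitable instances it nevertheless contains a family of paths built by concatenation. The lower bounds follow by counting these paths.

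### 5.1 Comb Factorizations

Choose $N\ge2$ and positive integers $h_1,\dots,h_N$ with maximum $h$. The *comb* is the tree with vertices $(a,j)$, where $1\le a\le N$ and $0\le j\le h_a$. We call $a$ the *position* of $(a,j)$.

- Its *spine edges* join $(a,0)$ to $(a+1,0)$.
- The edges joining $(a,j-1)$ to $(a,j)$ form *leg* $a$, which ends in the *tip* $(a,h_a)$.

Take variables $X_1,\dots,X_{N+k-1}$ and one further variable $Y_f$ for each leg edge $f$. Put $S_a=\{X_a,\dots,X_{a+k-1}\}$, so that
$$|S_a\cup S_b|=k+\min(k,|a-b|). \tag{5.1}$$

We introduce *spins*, each with a set of variables called its *carrier*. Each vertex $(a,j)$ that is not a tip has a spin with carrier $S_a$. Each leg edge $f$ has a spin with carrier $\{Y_f\}$. A value of a variable is a tuple of signs $\pm1$, with one coordinate for each spin whose carrier contains the variable. The value of a spin is the product of its coordinates over all variables in its carrier. Distinct spins use disjoint sets of coordinates.

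For an edge $f$, let $\Sigma_f$ consist of the spins of its endpoints other than tips, together with its own spin if it is a leg edge. For a set $A$ of edges, let $\Sigma_A$ be the symmetric difference of the $\Sigma_f$, $f\in A$, and let $\chi_A$ be the product of the spins in $\Sigma_A$. Then $\chi_{A\cup A'}=\chi_A\chi_{A'}$ for disjoint $A$ and $A'$.

The factors are the strictly positive potentials
$$\phi_f=1+\theta_f\,\chi_{\{f\}},\qquad -1<\theta_f<1.$$
The domain of $\phi_f$ is $S_a\cup S_{a+1}$ for a spine edge and $S_a\cup\{Y_f\}$ for an edge of leg $a$. Arrange the domains of the first kind in a path, and attach each domain of the second kind to a node of this path containing $S_a$. This is a covering join tree of width $k$ with one node per factor. There are fewer than $(h+1)N$ factors.

For $a<b$, the query $x_{ab}$ consists of the variables $Y_f$ of legs $a$ and $b$. Let $P_{ab}$ be the path between the tips of these legs.

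### 5.2 From Programs to Paths

Run a program with division on these factors. Every entry of a result $F$ is a positive analytic function of the parameters $\theta_f$. Let $F_A$ be the coefficient of $\prod_{f\in A}\theta_f$ in the expansion of $F$ at $\theta=0$. It is a function of the variables in $d(F)$. We say that $A$ *occurs* in $F$ if $F_A$ is not identically zero.

**Lemma 5** *Suppose that $A$ occurs in a result $F$.*

1. *The carriers of all spins in $\Sigma_A$ lie in $d(F)$, and $F_A$ is a constant multiple of $\chi_A$.*
2. *If $F$ is obtained by marginalization, then $A$ occurs in the operand.*
3. *If $F$ is obtained by combination or inversion, then $A$ is a disjoint union of sets, each occurring in an operand.*

*Proof.* We use induction over the program. Part 1 is clear for factors and neutral elements.

If $F=G\otimes G'$, then $F_A=\sum_{A'\subseteq A}G_{A'}G'_{A\setminus A'}$. If $F=G^{-1}$, then $G_\emptyset$ is a positive constant. The geometric series then expresses $F_A$ as a linear combination, with constant coefficients, of products $G_{A_1}\cdots G_{A_r}$ over partitions of $A$. In both cases parts 1 and 3 follow.

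Let $F=G^{\downarrow z}$. Then $F_A$ is the sum of $G_A$ over the eliminated variables, which proves part 2. The function $\chi_A$ is a product of distinct sign coordinates. Its sum is zero if one of them belongs to an eliminated variable, and is a positive multiple of $\chi_A$ otherwise. This proves part 1. □

From now on, paths have at least one edge. For a path $P$ in the comb, let $\delta(P)$ consist of the variables $Y_f$ of its leg edges and the variables of $S_a$ for each endpoint $(a,j)$ that is not a tip. Put $\kappa=hK$.

**Lemma 6** *Suppose that a $K$-local program with division has $W$ operations and answers the queries $x_{ab}$, $(a,b)\in Q$. Then there is a family $\mathcal P$ of paths in the comb such that*

1. *$|\mathcal P|\le\kappa^2W$, and $P_{ab}\in\mathcal P$ for all $(a,b)\in Q$;*
2. *each $P\in\mathcal P$ with at least two edges is a concatenation of paths $P_1,\dots,P_r\in\mathcal P$, where $2\le r\le\kappa$ and*
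$$|\delta(P_1)\cup\dots\cup\delta(P_r)|\le K. \tag{5.2}$$

*Proof.* Say that a result $F$ *contains* $P$ if $P$ is a connected component of an edge set $A$ that occurs in $F$ and is a subset of some path. Let $\mathcal P$ be the family of all paths contained in results.

In this situation, each endpoint of $P$ meets exactly one edge of $A$. So its spin, if it has one, belongs to $\Sigma_A$. The spins of the leg edges of $P$ belong to $\Sigma_A$ too. By lemma 5,
$$\delta(P)\subseteq d(F). \tag{5.3}$$

For a set $z$ of at most $K$ variables, at most $\kappa$ vertices can be endpoints of paths with $\delta(P)\subseteq z$. Indeed, each $X_a\in z$ accounts for at most $h$ vertices at position $a$ other than the tip, and each $Y_f\in z$ accounts for at most one tip. Hence a result contains at most $\kappa^2$ paths.

For $A=P_{ab}$ we have $\phi_A=\chi_A$, and $\Sigma_A$ consists of the spins of the edges of legs $a$ and $b$. Their carriers lie in $x_{ab}$. So $A$ occurs in $\phi^{\downarrow x_{ab}}$, which proves part 1.

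For part 2, let $F$ be the first result containing $P$, and let $A$ be a corresponding edge set. The result $F$ is not loaded, since only sets of at most one edge occur in loaded valuations. By lemma 5 it is not obtained by marginalization either. So it is a combination or an inverse, and $A$ is a disjoint union of sets occurring in the operands.

The components of these sets that have an edge in $P$ partition $P$. They are contained in earlier results, so they belong to $\mathcal P$ and differ from $P$. The domains of the operands lie in $d(F)$. Thus (5.3) gives (5.2), and the count of endpoints gives $r\le\kappa$. □

We fix one such concatenation for each $P$ and call it the *splitting* of $P$. Call $Q$ *separate* if no position appears in two of its pairs.

**Lemma 7** *If $Q$ is separate, there are numbers $r_{ab}$ with $\sum_{(a,b)\in Q}r_{ab}\le|\mathcal P|$ and the following property. The spine edges of $P_{ab}$ are covered by at most $\kappa r_{ab}$ edge-disjoint subpaths of $P_{ab}$ from $\mathcal P$. Each of them contains no tip and is a part in the splitting of a path that contains a whole leg.*

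*Proof.* Start with $P_{ab}$. As long as some current part contains both a tip and a spine edge, replace it by its splitting. Such a part contains a whole leg. Let $r_{ab}$ be the number of replacements. At the end there are at most $\kappa r_{ab}$ parts, and those containing a spine edge contain no tip.

No path is replaced twice for the same pair. Every replaced path contains tip $a$ or tip $b$ and no other tip, so no path is replaced for two different pairs. This gives the bound on the sum. □

The last lemma says that, with fewer than $3k$ variables, long paths can grow only a few edges at a time.

**Lemma 8** *Let $K<3k$. A path in $\mathcal P$ consisting of $\ell\ge4k$ spine edges has at least $\ell/(4k)$ subpaths that belong to $\mathcal P$ and have more than $\ell/2$ edges.*

*Proof.* Consider the splitting of a spine path from position $u$ to position $v\ge u+2k$. It has no cut at a position $w$ with $u+k\le w\le v-k$, since then $S_u$, $S_w$ and $S_v$ would be disjoint, contrary to (5.2). So one of its parts has more than $v-u-2k$ edges.

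Iterating gives a strictly decreasing chain of members of $\mathcal P$. For each integer $i$ with $0\le i<\ell/(4k)$, the $i$-th member has at least $\ell-2ki>\ell/2\ge2k$ edges. □

### 5.3 Counting the Paths

*Proof of the lower bounds in theorem 1.* It suffices to bound $C^*$. By lemma 6, a lower bound on $|\mathcal P|$ is one on $W$, up to the constant $\kappa^2$. We treat the four lines in turn.

**Line 1.** Take $N=2$, $h_1=1$, $h_2=q-1$ and the query $x_{12}$. The parts in the splitting of $P_{12}$ together contain all $q$ leg edges. One of them has an endpoint that is not a tip. So (5.2) gives $K\ge k+q$.

**Line 2.** Let all legs have length $h=\lfloor q/2\rfloor$. Put $N=\lfloor n/(h+1)\rfloor$ and $M=\lfloor N/2\rfloor$. The pairs $(a,a+M)$ with $1\le a\le\min(s,M)$ form a separate set.

Consider one of the subpaths in lemma 7, with endpoints at positions $u$ and $v$. It arises in the splitting of a path containing a whole leg. Hence (5.2) gives
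$$|S_u\cup S_v|+h\le K<2k+h.$$
By (5.1), the subpath has fewer than $k$ spine edges. Therefore $k\kappa r_{ab}\ge M$ for every pair, and
$$|\mathcal P|\ge\frac{M\min(s,M)}{k\kappa}=\Omega(ns).$$

For the remaining two lines, let all legs have length $1$ and put $N=\lfloor n/2\rfloor$. Replacing $s$ by $\min(s,N-1)$ changes the claimed bounds only by constant factors, so we assume $s<N$. For the single query $x_{1N}$, repeated splitting shows that every spine edge belongs to $\mathcal P$. Thus
$$C^*(n,s)=\Omega(n). \tag{5.4}$$

**Line 3.** Put $R=(N/s)\log N$, so that $R\ge\log N$. We have to prove the bound $\Omega(N\log N/\log R)$. If $R>N^{1/8}$, it follows from (5.4). Otherwise define
$$t=\lceil R^3\rceil,\qquad \beta=8kt,\qquad J=\Big\lfloor\frac{\log N}{2\log\beta}\Big\rfloor,\qquad g=2J\lceil N/s\rceil,$$
and put $L_j=g\beta^j+1$ for $1\le j\le J$. For large $N$ we have $\beta\le\sqrt N$. Hence $J\ge1$ and $J=\Omega(\log N/\log R)$. Moreover $J\le(\log N)/6$, so $g\le R$, and $L_j\le R\sqrt N+1\le N/2$.

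The pairs of *scale* $j$ are
$$(a,a+L_j)\quad\text{with}\quad 1\le a\le N/2,\quad a\equiv2j-1\pmod g.$$
Each scale has between $N/(3g)$ and $N/g$ pairs, so there are at most $JN/g\le s$ pairs altogether. The two positions of a pair of scale $j$ have residues $2j-1$ and $2j$. Since $g\ge2J$, the set of all pairs is separate.

We may assume $|\mathcal P|\le N\log N$, as otherwise there is nothing to prove. Call a pair *cheap* if $\kappa r_{ab}\le t$. By lemma 7 and $t\ge g(\log N)^2$, the number of pairs that are not cheap is at most
$$\frac{\kappa N\log N}{t}\le\frac{\kappa N}{g\log N}\le\frac{N}{12g}$$
for large $N$. So each scale has at least $N/(4g)$ cheap pairs.

The spine interval of a pair of scale $j$ overlaps at most $3L_j/g$ intervals of that scale, itself included. A greedy choice therefore gives at least $N/(12L_j)$ cheap pairs of scale $j$ with edge-disjoint intervals.

Fix one of these intervals. Since the legs have length $1$, lemma 7 partitions it into at most $t$ spine paths from $\mathcal P$. Those with at least $L_j/(2t)$ edges have total length at least $L_j/2$. As $L_j/(2t)\ge4k$, lemma 8 applies to each of them. The interval thus contains at least $L_j/(8k)$ members of $\mathcal P$ with length in the range
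$$\big(L_j/(4t),\ L_j\big].$$
Summing over the disjoint intervals, at least $N/(96k)$ members of $\mathcal P$ have their length in this range.

The ranges of different scales are disjoint, because $L_{j-1}\le2g\beta^{j-1}\le L_j/(4t)$. We conclude that
$$|\mathcal P|\ge\frac{JN}{96k}=\Omega\Big(\frac{N\log N}{\log R}\Big).$$

**Line 4.** We use the theorem of Chazelle & Rosenberg (1991) in the following form. There are at most $s$ intervals in $\{1,\dots,s\}$ such that every straight-line program of additions computing the corresponding interval sums of $s$ indeterminates has $\Omega(s\,\alpha(s))$ steps.

Attach an indeterminate to each spine edge. For each of these intervals $\{a,\dots,b-1\}$, ask the query $x_{ab}$. Associate with each $P\in\mathcal P$ the sum of the indeterminates on its spine edges. Taking shorter paths first and omitting empty sums, we obtain each sum from its splitting with at most $\kappa$ additions. All required interval sums are among them. Hence $\kappa|\mathcal P|=\Omega(s\,\alpha(s))$.

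If $s\ge\sqrt n$, then $\alpha(s)=\Theta(\alpha(n))$. Otherwise $s\,\alpha(n)=O(n)$. In both cases, together with (5.4), we get $C^*(n,s)=\Omega(n+s\,\alpha(n))$. □

## 6 Conclusion

Local computation without neutral elements does not require the join tree to cover the queries. On a tree of width $k$, any query on $q\ge2$ variables can be answered with domains of $k+q$ variables. For fixed $k$ and $q$, the worst-case number of operations changes its order only when domains of $2k+\lfloor q/2\rfloor$ or of $3k$ variables become available. Division and filling with neutral elements change neither these thresholds nor the orders of growth.

We have counted operations on valuations. The cost of one operation depends on the algebra and usually grows with the domain, and the lower bounds do not apply to algorithms that work on individual table entries. Theorems 2 and 3 hold for any number of queries, whereas optimality has been proved for $s\le n$.
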